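\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{On Global Stabilization and Near-Optimality by Stochastic State-Dependent Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic state-dependent Riccati equation (SSDRE) technique factors a nonlinear system into linear-like form and solves a stochastic algebraic Riccati equation at each state. We ask whether the factorization can be chosen so that the resulting feedback works globally. We assume smooth coefficients, positive definite weights, and one factorization for which all these equations have stabilizing solutions. For $n$ states, $m<n$ inputs and $r\ge1$ noise terms independent of the control, we find the answer for generic systems in every dimension.
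If $m\ge2$ or $n\ge r+3$, then generically some SSDRE feedback is globally stabilizing as soon as some smooth feedback is, stability being certified by a Lyapunov function with a quadratic rate near the origin.
If $n\ge m+r+2$, then generically SSDRE feedback matches, up to any factor $1+\eps$ and at all initial states at once, the cost of any smooth feedback with a mean-square stable linearization and a finite, continuous, radially unbounded cost.
Both conditions are sharp. In the remaining dimensions there are open sets of systems on which every factorization fails to stabilize, or loses a fixed factor against a linear feedback, respectively. The positive results extend to control-dependent noise when $n>2(m+1)(r+1)+m$.
\end{abstract}

\section{Introduction}

Consider a nonlinear control system driven by independent Brownian motions $w_1,\dots,w_r$,
\begin{equation}\label{eq:sys}
dx=\bigl(f(x)+B(x)u\bigr)\,dt+\sum_{i=1}^r\bigl(g_i(x)+B_0^i(x)u\bigr)\,dw_i ,
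\end{equation}
with state $x\in\R^n$, input $u\in\R^m$ and $f(0)=g_i(0)=0$. All coefficients are smooth, that is, $C^\infty$. We write $a=f+Bu$ and $\sigma_i=g_i+B_0^iu$. A \emph{feedback} is a smooth map $k:\R^n\to\R^m$ with $k(0)=0$. Its cost from the initial state $x_0$ is
\begin{equation}\label{eq:cost}
J_k(x_0)=E\int_0^\infty\ell(x,k(x))\,dt,\qquad
\ell(x,u)=\begin{bmatrix}x\\u\end{bmatrix}^{\top}W(x)\begin{bmatrix}x\\u\end{bmatrix},
\end{equation}
with $J_k(x_0)=\infty$ if the solution explodes with positive probability. The \emph{weight} $W=\left[\begin{smallmatrix}Q&L\\L^\top&R\end{smallmatrix}\right]$ is smooth and positive definite throughout.

The SSDRE technique starts from a \emph{factorization}: smooth matrix functions $A,A_0^1,\dots,A_0^r$ with $A(x)x=f(x)$ and $A_0^i(x)x=g_i(x)$. We call the factorization \emph{solvable} if the following holds at every frozen state $x$.
\begin{description}
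\item[(c1)] There is an $F\in\R^{m\times n}$ for which the operator
\[
\cL_F(Z)=(A+BF)^\top Z+Z(A+BF)+\sum_{i=1}^r(A_0^i+B_0^iF)^\top Z(A_0^i+B_0^iF)
\]
is stable, i.e., has its spectrum in the open left half-plane.
\end{description}
Put $L_c(X)=L+\sum_iA_0^{i\top}XB_0^i$ and $R_c(X)=R+\sum_iB_0^{i\top}XB_0^i$. Because $W>0$, condition (c1) holds if and only if the stochastic continuous-time algebraic Riccati equation (SCARE)
\begin{multline}\label{eq:scare}
\cR_x(X)\equiv A^\top X+XA+\sum_{i=1}^rA_0^{i\top}XA_0^i+Q\\
-(XB+L_c(X))R_c(X)^{-1}(XB+L_c(X))^\top=0
\end{multline}
has a solution $X>0$. This solution is unique, and its gain
\begin{equation}\label{eq:gain}
F_X=-R_c(X)^{-1}(XB+L_c(X))^\top
\end{equation}
satisfies (c1) \cite{DH,DMS}. The derivative of $\cR_x$ at the solution is the invertible operator $\cL_{F_X}$, so $X$ depends smoothly on $x$. The map $x\mapsto F_{X(x)}x$ is the \emph{SSDRE feedback} of the factorization.

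Equation \eqref{eq:scare} can be solved by Newton's method \cite{DH}, by a fixed-point iteration \cite{GL}, or by the doubling-based iterations that Huang, Kuo, Li and Lin \cite{HKLL1,HKLL2} designed for missile, aircraft and quadrotor control. Stability of each frozen system, however, does not imply stability of the nonlinear closed loop. Even without noise, the general guarantees are local \cite{MC}, and global stability and the choice of the factorization are long-standing questions \cite{Cimen}. The closest results known to us are deterministic. Huang and Lu \cite{HL} observed that some factorization yields the optimal feedback if the gradient of the value function has the form $P(x)x$ with $P(x)>0$. Shamma and Cloutier \cite{SC} obtained a stabilizing factorization from a Lyapunov function with star-convex level sets. Both hypotheses restrict the shape of an unknown function. For numerical searches for good factorizations see \cite{DKS,Saluzzi}.

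We show that, in the presence of noise, such hypotheses can be replaced by conditions on the coefficients alone. Let
\[
\cA_uV=\nabla V^\top a(x,u)+\tfrac12\sum_{i=1}^r\sigma_i(x,u)^\top\nabla^2V\,\sigma_i(x,u),
\]
and write $\cA_k$ when $u=k(x)$. A feedback $k$ is \emph{stabilizing} if there is a positive definite, radially unbounded $V\in C^2$ with $\cA_kV<0$ for $x\ne0$ and $\cA_kV\le-c|x|^2$ near $0$, for some $c>0$. The origin is then stable in probability and attracts every solution almost surely \cite{DKW}.

To compare costs, we call $(k,V)$ an \emph{admissible pair} if $F=Dk(0)$ satisfies (c1) at $x=0$, the function $V\ge0$ is continuous and radially unbounded, and
\begin{equation}\label{eq:adm}
E\Bigl[V(x(t\wedge\tau))+\int_0^{t\wedge\tau}\ell(x,k(x))\,ds\Bigr]\le V(x_0)
\end{equation}
for all $x_0$, all $t\ge0$ and all exit times $\tau$ from balls. Note that the frozen system at $0$ is the same for all factorizations. By the Markov property one may take $V=J_k$ when this cost is finite, continuous and radially unbounded. By It\^o's formula, \eqref{eq:adm} also holds if $V\in C^2$ and $\cA_kV+\ell\le0$. This covers a classical solution of the Hamilton--Jacobi--Bellman equation with a smooth minimizer.

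We study two properties of the system \eqref{eq:sys}. Each is required for every weight.
\begin{description}
\item[(S)] If a solvable factorization and a stabilizing feedback exist, then some SSDRE feedback is stabilizing.
\item[(O)] If a solvable factorization exists, then for every admissible pair $(k,V)$ and every $\eps>0$ some stabilizing SSDRE feedback $\widetilde k$ satisfies $J_{\widetilde k}\le(1+\eps)V$ on all of $\R^n$.
\end{description}
Nothing is assumed about the closed loop of the given factorization, and both hypotheses in (S) are clearly necessary. The results are as follows.
\begin{description}
\item[(i)] Outside an explicit set $\cD$ of states, every control value is produced by some SCARE. If $\cD$ is thin, meaning that it lies in submanifolds which the system crosses whatever the control, then (S) and (O) hold (Theorem~\ref{thm:main}).
\item[(ii)] If $m\ge2$ and all $B_0^i=0$, then (S) holds when a different set $\cD'$ is thin. This allows noise of full rank (Theorem~\ref{thm:cell}).
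\item[(iii)] Let all $B_0^i=0$, $r\ge1$ and $1\le m<n$. Then (S) is generic if and only if $m\ge2$ or $n\ge r+3$, and (O) is generic if and only if $n\ge m+r+2$ (Theorem~\ref{thm:class}).
\item[(iv)] For control-dependent noise, (S) and (O) are generic if $r\ge1$ and $n>2(m+1)(r+1)+m$ (Theorem~\ref{thm:full}).
\end{description}
These are existence theorems. The new factorization is built from the feedback to be matched, and it may vary rapidly in narrow layers.

Section~\ref{sec:refac} describes how to change a factorization, and Section~\ref{sec:analysis} analyses the resulting closed loop. Section~\ref{sec:cell} gives a second construction for several inputs. Generic systems are treated in Section~\ref{sec:generic}, and the examples of Section~\ref{sec:ex} prove sharpness. A smoothing lemma is proved in the Appendix.

\section{Refactorization Method}\label{sec:refac}

For symmetric $X$ let
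\[
H(x,u,X)=2x^\top Xa(x,u)+\sum_{i=1}^r\sigma_i(x,u)^\top X\sigma_i(x,u)+\ell(x,u).
\]
If $X\ge0$, this is a strictly convex quadratic function of $u$. Completing the square gives its minimizer and its minimum,
\begin{equation}\label{eq:h}
\kappa(x,X)=F_Xx,\qquad h(x,X)=x^\top\cR_x(X)x .
\end{equation}
Like $H$, they do not depend on the factorization. Thus the scalar equation $h=0$ is necessary for $X$ to solve one of the SCAREs at $x$. It is also sufficient. This is the stochastic form of the algebraic observation in \cite{HL}.

\begin{proposition}\label{prop:realize}
Fix any factorization. Let $X(x)>0$ be smooth, solve \eqref{eq:scare} near $x=0$, and satisfy $h(x,X(x))=0$ on $\R^n$. Then changing $A$ alone gives a solvable factorization with SSDRE feedback $\kappa(x,X(x))$.
\end{proposition}
\begin{proof}
Let $T=\cR_x(X(x))$ and
\[
\widetilde A=A-\tfrac12X^{-1}\Bigl(T-\frac{Txx^\top-xx^\top T}{|x|^2}\Bigr).
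\]
This is smooth since $T=0$ near the origin. From $x^\top Tx=0$ we get $\widetilde Ax=Ax$. The fraction is skew-symmetric, so $\widetilde A^\top X+X\widetilde A=A^\top X+XA-T$. Hence $X>0$ solves \eqref{eq:scare} with $\widetilde A$ in place of $A$.
\end{proof}

The equation $h=0$ can often be arranged by scaling. For $x\ne0$ let
\[
\cC_x=\{X>0:\ H(x,u,X)<\ell(x,u)\ \text{for some }u\}.
\]
This set contains every $X>0$ with $h(x,X)=0$. If all $B_0^i=0$, it also contains every $X>0$ with $B^\top Xx\neq0$.

\begin{lemma}\label{lem:scale}
Each $X\in\cC_x$ has exactly one positive multiple $\nu(x,X)$ at which $h(x,\cdot)$ vanishes. The map $\nu$ is smooth on the open set $\{(x,X):x\ne0,\ X\in\cC_x\}$.
\end{lemma}
\begin{proof}
The function $t\mapsto h(x,tX)$ is a minimum of affine functions, hence concave. It is positive at $t=0$ and tends to $-\infty$. So it has one positive zero, where its derivative is negative. Apply the implicit function theorem.
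\end{proof}

Put $G=[f,B,g_1,B_0^1,\dots,g_r,B_0^r]$ and define
\begin{equation}\label{eq:D}
\cD=\{x\ne0:\ x\in\range G(x)\ \text{ or }\ \rank[f(x),B(x)]\le m\}.
\end{equation}
By \eqref{eq:h}, a matrix $X>0$ satisfies $h(x,X)=0$ and $\kappa(x,X)=u$ exactly when
\begin{equation}\label{eq:lin}
H(x,u,X)=0,\qquad \nabla_uH(x,u,X)=0 .
\end{equation}
These are $m+1$ affine equations in $X$.

\begin{proposition}\label{prop:free}
There are an open set $\mathcal O\subset\R^n\times\R^m$, containing all $(x,u)$ with $x\notin\cD\cup\{0\}$, and a smooth solution $\Xi(x,u)>0$ of \eqref{eq:lin} on $\mathcal O$.
\end{proposition}
\begin{proof}
Let $\mathcal O$ consist of the points at which the equations \eqref{eq:lin} have independent linear parts and a positive definite solution. Projecting that solution orthogonally onto the nearby solution spaces shows that $\mathcal O$ is open and gives smooth local solutions. The solution sets are convex, so a partition of unity gives $\Xi$.

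Now let $x\notin\cD\cup\{0\}$. Choose $p$ with $p^\top x=1$ and $p^\top G(x)=0$. For any $q\in\R^n$ and $t>|q|^2$, the matrix
\[
X=I+pq^\top+qp^\top+tpp^\top=I-\frac{qq^\top}t+\frac{(tp+q)(tp+q)^\top}t
\]
is positive definite. Moreover, $H(x,u,X)=H(x,u,I)+2q^\top(f+Bu)$ for all $u$. Since $[f+Bu,B]$ has full column rank, $(H,\nabla_uH)$ takes every value in $\R^{m+1}$ as $q$ varies. Hence $(x,u)\in\mathcal O$.
\end{proof}

\begin{theorem}\label{thm:realize}
Let $k_0$ be an SSDRE feedback, and let $k_1$ be a feedback equal to $k_0$ near $0$. There is a set $Z\subset\cD$, closed in $\R^n$, with the following property. For every open $N\supset Z$ some SSDRE feedback $\widetilde k$ equals $k_1$ outside $N$, and $\widetilde k(x)$ lies on the segment $[k_0(x),k_1(x)]$ for all $x$.
\end{theorem}
\begin{proof}
Let $X_0$ be the SCARE solution belonging to $k_0$, and let $k_1=k_0$ for $|x|\le2\rho$. The set
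\[
\Omega=\{x:\ (x,u)\in\mathcal O\ \text{for all }u\in[k_0(x),k_1(x)]\}
\]
is open. Thus $Z=\{|x|\ge\rho\}\setminus\Omega$ is closed, and it lies in $\cD$ by Proposition~\ref{prop:free}.

Given $N$, take smooth $\chi_1,\chi_2:\R^n\to[0,1]$ that vanish near $Z\cup\{|x|\le\rho\}$, with $\chi_1=1$ outside $N\cup\{|x|<2\rho\}$ and $\chi_2=1$ on the support of $\chi_1$. Put
\[
\widetilde k=k_0+\chi_1(k_1-k_0),\qquad X=(1-\chi_2)X_0+\chi_2\,\Xi(x,\widetilde k(x)).
\]
The support of $\chi_2$ lies in $\Omega$, so $X$ is smooth and positive definite. Where $\chi_2<1$ we have $\widetilde k=k_0$, and there $X_0$ also solves \eqref{eq:lin} with $u=\widetilde k(x)$. Hence $X$ solves \eqref{eq:lin} with $u=\widetilde k(x)$ everywhere, and Proposition~\ref{prop:realize} applies.
\end{proof}

\section{Stability and Cost Analysis for the Refactorization Method}\label{sec:analysis}

Inside $N$ the feedback of Theorem~\ref{thm:realize} may be far from $k_1$, and it could trap the state there. We exclude this by adding a small correction to the Lyapunov function.

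\begin{definition}\label{def:thin}
A \emph{patch} is the zero set $M$ of a smooth submersion $\phi=(\phi_1,\dots,\phi_c)$, defined on an open subset of $\R^n$, such that one of the following holds.
\begin{description}
\item[(a)] For all $x\in M$ and all $u$, $D\phi(x)\sigma_i(x,u)\ne0$ for some $i$.
\item[(b)] For all $x\in M$ and all $u$, $D\phi(x)\sigma_i(x,u)=0$ for every $i$, and $\cA_u\phi_1(x)>0$.
\end{description}
A set is \emph{thin} if countably many patches cover it.
\end{definition}

In case (a) the noise crosses $M$, and in case (b) the drift does. The summation in the next proof is modelled on the treatment of countable unions of B-regular sets in complex analysis \cite{Sibony}.

\begin{lemma}\label{lem:corr}
Let $Z$ be closed and thin, with $0\notin Z$. Let $K,C,\eta$ be positive continuous functions on $\R^n\setminus\{0\}$. There is a smooth $\psi$, zero near the origin, such that for $x\ne0$ and $|u|\le K(x)$,
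\[
|\psi|\le\eta,\qquad\cA_u\psi\le\eta,\qquad\text{and}\qquad\cA_u\psi\le-C\ \text{ if }x\in Z.
\]
\end{lemma}
\begin{proof}
Write $Z$ as a union of compact sets $Z_1,Z_2,\dots$, each of diameter less than $1$ and contained in one patch $\{\phi=0\}$. Choose a smooth $\chi_j\ge0$ equal to $1$ on $Z_j$, whose support is a compact subset of the domain of $\phi$ of diameter at most $1$. We may keep all supports outside one neighbourhood of the origin. Put $\psi_j=\lambda\chi_j\Psi_\delta(\phi)$ with parameters $\lambda,\delta>0$. The estimates below are uniform for $x$ in the support of $\chi_j$ and $|u|\le K(x)$.

In case (a) take $\Psi_\delta(y)=-\delta\sum_l(\delta^2+y_l^2)^{1/2}$. This function and its gradient are $O(\delta)$. Therefore $\cA_u\psi_j=-\lambda\chi_jb_\delta+O(\lambda\delta)$, where
\[
b_\delta=\frac12\sum_{l,i}\frac{\delta^3}{(\delta^2+\phi_l^2)^{3/2}}\,(\nabla\phi_l^\top\sigma_i)^2 .
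\]

In case (b) take $\Psi_\delta(y)=-\delta\arctan(y_1/\delta)\,\beta(\delta^{-2/3}y)$, where $\beta\ge0$ is smooth, supported in the unit ball and equal to $1$ near $0$. Then
\[
\Psi_\delta=O(\delta),\qquad
\nabla\Psi_\delta=-\frac{\beta(\delta^{-2/3}y)}{1+y_1^2/\delta^2}\,e_1+O(\delta^{1/3}),\qquad
\nabla^2\Psi_\delta=O(\delta^{-1}).
\]
On the support of $\psi_j$ we have $D\phi\,\sigma_i=O(|\phi|)=O(\delta^{2/3})$. Therefore $\cA_u\psi_j=-\lambda\chi_jb_\delta+O(\lambda\delta^{1/3})$, where
\[
b_\delta=\frac{\beta(\delta^{-2/3}\phi)}{1+\phi_1^2/\delta^2}\,\cA_u\phi_1 .
\]

In both cases $\chi_jb_\delta\ge0$ for small $\delta$, and on $Z_j$ the function $b_\delta$ is positive and independent of $\delta$. Choose $\lambda$ large and then $\delta$ small. We obtain $|\psi_j|\le2^{-j}\eta$ and $\cA_u\psi_j\le2^{-j}\eta$ everywhere, and the open set
\[
N_j=\Bigl\{x\ne0:\ \max_{|u|\le K(x)}\cA_u\psi_j<-C-\eta\Bigr\}
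\]
contains $Z_j$. For each integer $s\ge0$, cover the compact set $Z\cap\{s\le|x|\le s+1\}$ by finitely many $N_j$ that meet it. Let $\psi$ be the sum of $\psi_j$ over the set of selected indices. The sum is locally finite and has the stated properties.
\end{proof}

The next lemma smooths an admissible pair and adapts it to the SCARE at the origin. Its proof is in the Appendix.

\begin{lemma}\label{lem:smooth}
Let $(k,V)$ be admissible and $\eps>0$. Let $k_0$ be a feedback such that $Dk_0(0)$ is the gain \eqref{eq:gain} at $x=0$. There are a feedback $k_1$, equal to $k_0$ near $0$, and a smooth, positive definite, radially unbounded $V_1\le(1+\eps)V$ such that $\cA_{k_1}V_1+\ell(x,k_1)<0$ for $x\ne0$.
\end{lemma}

The lemma also applies when $k$ is merely stabilizing, with Lyapunov function $V$. Indeed, at $x=0$ the matrix $P=\frac12\nabla^2V(0)\ge0$ satisfies $\cL_{Dk(0)}(P)<0$, so $\cL_{Dk(0)}$ is stable. After multiplying $V$ by a constant, there is a smooth $\theta>0$, equal to $1$ near $0$, with $\cA_kV+\theta\ell(x,k)\le0$. So $(k,V)$ is admissible for the weight $\theta W$, which has the same SCARE at $0$. In both situations, for any SSDRE feedback $k_0$, we get $k_1$ and $V_1$ with
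\begin{equation}\label{eq:start}
k_1=k_0\ \text{ near }0,\qquad \cA_{k_1}V_1+\theta\,\ell(x,k_1)<0\ \text{ for }x\ne0 .
\end{equation}
In the situation of (O), $\theta\equiv1$.

\begin{theorem}\label{thm:main}
If the set $\cD$ in \eqref{eq:D} is thin, then the system has properties {\rm(S)} and {\rm(O)}. Only the matrix $A$ of the given solvable factorization needs to be changed.
\end{theorem}
\begin{proof}
Let $k_0$ be the SSDRE feedback of the given factorization, let $0<\eps<1/2$, and take $k_1,V_1,\theta$ as in \eqref{eq:start}. Let $Z$ be the set in Theorem~\ref{thm:realize}. Apply Lemma~\ref{lem:corr} with $K=1+|k_0|+|k_1|$ and
\[
C=1+\max_{|u|\le K}|\cA_uV_1+\theta\ell|,\qquad
\eta=\min\bigl\{\eps V_1,\ \tfrac12|\cA_{k_1}V_1+\theta\ell(x,k_1)|\bigr\}.
\]
The function $\widetilde V=V_1+\psi$ is smooth, positive definite and radially unbounded. The inequality
\begin{equation}\label{eq:final}
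\cA_u\widetilde V+\theta\,\ell(x,u)<0
\end{equation}
holds for $u=k_1(x)$ at every $x\ne0$. It holds for all $|u|\le K(x)$ on $Z$, and hence on an open set $N\supset Z$.

For this $N$, Theorem~\ref{thm:realize} gives an SSDRE feedback $\widetilde k$, and \eqref{eq:final} holds with $u=\widetilde k(x)$ for all $x\ne0$. Thus $\widetilde k$ is stabilizing. If $\theta\equiv1$, It\^o's formula and monotone convergence give $J_{\widetilde k}\le\widetilde V\le(1+\eps)^2V$. As $\eps$ is arbitrary, (O) follows.
\end{proof}

\begin{remark}
Without noise the same construction gives a weaker statement. Let $r=0$, and let $\cD$ lie in countably many submanifolds of codimension at least $2$. Under the hypotheses of (O), take $k_1$ and $Z$ as above. The initial states whose $k_1$-trajectory meets $Z$ form a null set. Let $E$ be any compact set disjoint from it. The trajectories from $E$, together with the origin, form a compact set that misses $Z$, so we can choose $N$ disjoint from it. The resulting feedback steers every $x_0\in E$ to $0$ at cost at most $(1+\eps)V(x_0)$.
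\end{remark}

\section{Cell Method for Several Inputs}\label{sec:cell}

If $G$ has rank $n$, then $\cD$ contains open sets and some control values may be unattainable. For stability it is enough to attain one good control at each state, provided we can pass continuously between the choices. In this section all $B_0^i=0$, and
\[
\cD'=\{x\ne0:\ \rank[x,B(x)]\le m\ \text{ or }\ \rank[x,g_1(x),\dots,g_r(x)]=1\}.
\]

\begin{lemma}\label{lem:half}
Let $m\ge2$ and $x\notin\cD'\cup\{0\}$. Then $\cC_x$ is connected, and every open half-space of $\R^m$ contains $\kappa(x,X)$ for some $X>0$ with $h(x,X)=0$.
\end{lemma}
\begin{proof}
The equation $B^\top Xx=0$ defines a subspace of codimension $m\ge2$. Its complement in the positive definite cone is connected, dense and contained in $\cC_x$. Hence $\cC_x$ is connected.

Let $e$ be an inward normal of the half-space. Choose $p$ with $p^\top x=1$ and $B^\top p=-Re$, and put $\Pi=I-xx^\top/|x|^2$. For $t,s>0$ the matrix $X=tpp^\top+s\Pi$ is positive definite, and
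\[
\kappa(x,X)=te-R^{-1}L^\top x,\qquad h(x,X)=-t^2e^\top Re+O(t)+s\sum_i|\Pi g_i|^2
\]
as $t\to\infty$, where the $O(t)$ term does not involve $s$. The last sum is positive. So for every large $t$ some $s>0$ gives $h=0$.
\end{proof}

\begin{theorem}\label{thm:cell}
Suppose that $m\ge2$, all $B_0^i=0$, and $\cD'$ is thin. Then the system has property {\rm(S)}.
\end{theorem}
\begin{proof}
Let $X_0,k_0$ belong to the given solvable factorization. Take $k_1,V_1$ as in \eqref{eq:start}, with $k_1=k_0$ for $|x|\le2\rho$. As in the proof of Theorem~\ref{thm:main}, apply Lemma~\ref{lem:corr} to the closed set $\cD'\cap\{|x|\ge\rho\}$. This gives a smooth Lyapunov function $V_2$ for $k_1$, equal to $V_1$ near $0$, such that
\[
E=\{x\ne0:\ \cA_{k_0}V_2\ge0\}
\]
is disjoint from $\cD'\cup\{|x|\le2\rho\}$. In particular $E$ is closed.

\emph{Local choices.} Let $y\in E$. The function $u\mapsto\cA_uV_2(y)$ is affine and negative at $k_1(y)$, so it is negative on an open half-space. By Lemma~\ref{lem:half}, there is a smooth path $\Gamma:[0,1]\to\cC_y$ from $X_0(y)$ to a solution of $h=0$ whose control lies in this half-space. For $x$ near $y$ define
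\[
X_y(x,s)=\nu\bigl(x,\Gamma(s)+X_0(x)-X_0(y)\bigr),\qquad u_y(x,s)=\kappa(x,X_y(x,s)).
\]
Then $X_y(x,0)=X_0(x)$. Choose an open parallelepiped $O_y\ni y$ of diameter at most $\rho$ such that these maps are defined near its closure and $\cA_{u_y(x,1)}V_2<0$ there. Some $g_i(y)$ is nonzero, so we may take all faces transversal to $g_i$. Then $\partial O_y$ is thin.

\emph{Cells.} Select a locally finite subfamily $O_1,O_2,\dots$ covering $E$, with maps $X_j,u_j$. The set $Z=\bigcup_j\partial O_j$ is closed and thin, and $0\notin Z$. The cells $\Omega_j=O_j\setminus\bigcup_{i<j}\overline{O_i}$ are open and disjoint, and their boundaries lie in $Z$. Outside $Z$ define $k_*=u_j(\cdot,1)$ on $\Omega_j$ and $k_*=k_0$ elsewhere. By local finiteness there are positive continuous functions $K$ and $\eta\le V_2/2$ on $\R^n\setminus\{0\}$ such that
\[
\cA_{k_*}V_2\le-2\eta\ \text{ outside }Z\cup\{0\},\qquad |k_0|\le K,\qquad|u_j(\cdot,s)|\le K\ \text{ on }\overline{O_j}
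\]
for all $j$ and $s$.

\emph{Gluing.} Apply Lemma~\ref{lem:corr} to $Z$ with $C=1+\max_{|u|\le K}|\cA_uV_2|$, and put $V_3=V_2+\psi$. Then $\cA_{k_*}V_3<0$ outside $Z\cup\{0\}$, and $\cA_uV_3<0$ for all $|u|\le K$ on an open set $N\supset Z$. Take a smooth $s:\R^n\to[0,1]$ that vanishes near $Z$ and equals $1$ outside $N$. Define $X(x)=X_j(x,s(x))$ on $\Omega_j$ and $X=X_0$ elsewhere.

This map equals $X_0$ near $Z\cup\{0\}$, so it is smooth, and $h(x,X(x))=0$. By Proposition~\ref{prop:realize}, $\widetilde k=\kappa(x,X(x))$ is an SSDRE feedback. It equals $k_*$ outside $N$ and is bounded by $K$. Hence $\cA_{\widetilde k}V_3<0$ for $x\ne0$. Near the origin $(\widetilde k,V_3)=(k_1,V_1)$, which gives the quadratic rate.
\end{proof}

\section{Generic Systems}\label{sec:generic}

We parametrize systems by the smooth maps $(A,B,A_0^i,B_0^i)$ and use the Whitney $C^\infty$ topology. A property is \emph{generic} if it holds on a countable intersection of open dense sets. Such an intersection is dense. Thom's theorem states that the jet of a generic map is transversal to a given submanifold of the jet space. In particular, it avoids a submanifold or semialgebraic set of codimension greater than $n$ \cite[Chapter II]{GG}. At $x\ne0$ the jet of $G$ is a surjective linear function of the jet of the parameters, as the choice $A=fx^\top/|x|^2$ shows. We may therefore count codimensions in the jets of $G$.

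\begin{lemma}\label{lem:generic}
Consider systems with all $B_0^i=0$, $r\ge1$ and $m<n$, and omit the zero blocks from $G$. Let $P(x,G)$ be a polynomial such that $P(x,\cdot)\not\equiv0$ for each $x\ne0$. Then $\{x\ne0:P(x,G(x))=0\}$ is generically thin.
\end{lemma}
\begin{proof}
Generically the zeros of $g_1$ in $\R^n\setminus\{0\}$ are isolated, and at each of them $f\notin\range B$ and, if $r\ge2$, $g_2\ne0$. Each is a patch of type (a) if $r\ge2$. If $r=1$, it is a patch of type (b): use affine coordinates with $\nabla\phi_1^\top B=0$ and $\nabla\phi_1^\top f=1$ at the point.

At any zero of $P$ with $x\neq0$, some partial derivative $P'$ of $P$ with respect to $G$, possibly of order zero, satisfies $P'=0$ and $\partial_GP'\ne0$. There are finitely many such $P'$. Fix one and put $\varphi_j=(g_1\cdot\nabla)^j[P'(x,G(x))]$. For $j\ge1$,
\[
\varphi_j=\partial_GP'\cdot D^jG(g_1,\dots,g_1)+\text{a function of the $(j-1)$-jet of }G .
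\]
Thus $\varphi_0,\dots,\varphi_n$ have independent differentials on the set of $n$-jets where $x$, $g_1$ and $\partial_GP'$ are nonzero. Their common zeros there have codimension $n+1$ and are generically avoided. Each remaining point therefore lies in a set $\{\varphi_j=0,\ \varphi_{j+1}\ne0\}$, which is a patch of type (a).
\end{proof}

\begin{theorem}\label{thm:class}
Let $r\ge1$ and $1\le m<n$. Among the systems with all $B_0^i=0$,
\begin{description}
\item[(i)] property {\rm(S)} is generic if and only if $m\ge2$ or $n\ge r+3$;
\item[(ii)] property {\rm(O)} is generic if and only if $n\ge m+r+2$.
\end{description}
When one of these properties is not generic, it fails on a nonempty open set.
\end{theorem}
\begin{proof}
Suppose $n\ge m+r+2$. The Gram determinant of $[x,f,B,g_1,\dots,g_r]$ satisfies the hypothesis of Lemma~\ref{lem:generic} and vanishes on $\cD$. So $\cD$ is generically thin, and Theorem~\ref{thm:main} gives (S) and (O). This includes the case $m=1$, $n\ge r+3$.

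Suppose $m\ge2$. Apply the lemma to the product of the Gram determinants of $[x,B]$ and $[x,g_1]$. It shows that $\cD'$ is generically thin, and Theorem~\ref{thm:cell} gives (S).

The open sets in the other cases are constructed in Propositions~\ref{prop:noO} and \ref{prop:noS}.
\end{proof}

\begin{theorem}\label{thm:full}
Let $r\ge1$, $d=(m+1)(r+1)$ and $n>2d+m$. Then {\rm(S)} and {\rm(O)} are generic among all systems \eqref{eq:sys}.
\end{theorem}
\begin{proof}
Let $\Delta$ be the closed set where $\rank[g_1,B_0^1]\le m$. At a point of $\Delta\cap\cD$, one column of $[g_1,B_0^1]$ lies in the span of the others, and the remaining $d$ columns of $[x,G]$ are dependent. These conditions have codimension at least $(n-m)+(n-d+1)>n$. So generically $\Delta\cap\cD=\emptyset$.

For $1\le j\le d$ and fixed $x\ne0$, the condition $\rank[x,G]=j$ defines a submanifold of the matrices $G$ of codimension $c_j=(n-j)(d+1-j)\ge n-d$. Generically $M_j=\{x\ne0:\rank[x,G(x)]=j\}$ is a submanifold, and the sets $M_j\setminus\Delta$ cover $\cD$.

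Outside $\Delta$ the vector $\sigma_1(x,u)$ is nonzero for all $u$. For fixed $u$, its tangency to $M_j$ imposes $c_j$ independent affine conditions on $DG$. The $1$-jets for which tangency occurs for some $u$ thus form a semialgebraic set of codimension at least $2c_j-m>n$, which is generically avoided. Then $M_j\setminus\Delta$ is locally a patch of type (a), and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Verification of the hypotheses}

Theorem~\ref{thm:main} also covers structured systems below the generic threshold.

\begin{example}
For any smooth $\varphi$ with $\varphi(0)=0$, let
\[
dx_1=(x_2+\varphi(x_1))\,dt,\qquad dx_2=x_3\,dt,\qquad dx_3=u\,dt+x_1\,dw .
\]
Here $\cD=\{x\ne0:x_1x_3=x_2(x_2+\varphi(x_1))\}$. Its part with $x_1\ne0$ is a patch of type (a). The rest consists of the half-lines $x_1=x_2=0$, $\pm x_3>0$, which are patches of type (b) with $\phi=(\pm x_2,x_1)$. So $\cD$ is thin.

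In the global coordinates $(x_1,\dot x_1,\ddot x_1)$, feedback turns the drift into a linear one with a triple pole at $-1$. The squared $H_2$ norm from the noise input to $x_1$ is $\int_0^\infty(t^2e^{-t}/2)^2dt=3/16<1$. So this closed loop is mean-square stable and has a Lyapunov function quadratic in the new coordinates. The same computation for linear $\varphi$ shows that the factorization $\varphi=(\varphi/x_1)x_1$ is solvable. Hence for every $\varphi$ and every weight some SSDRE feedback is stabilizing.
\end{example}

\subsection{Loss of optimality}

The obstruction is that the control $0$ can be unattainable on an open set. Suppose that $L=0$ and all $B_0^i=0$, and put
\[
S(x)=xf^\top+fx^\top+\sum_ig_ig_i^\top .
\]
Let $x\ne0$, $X>0$, $h(x,X)=0$, $p=Xx$ and $u=\kappa(x,X)=-R^{-1}B^\top p$. The Cauchy--Schwarz inequality gives $g_i^\top Xg_i\ge(p^\top g_i)^2/p^\top x$, so
\begin{equation}\label{eq:obst}
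u^\top Ru=x^\top Qx+2p^\top f+\sum_ig_i^\top Xg_i\ \ge\ x^\top Qx+\frac{p^\top Sp}{p^\top x}.
\end{equation}
Consequently, \emph{no SSDRE feedback vanishes at a nonzero state where $S$ is positive definite on $\ker B^\top$.}

\begin{example}\label{ex:bad}
Let $r\ge1$ and $1\le n-m\le r+1$. Write $x=(y,z)\in\R^m\times\R^{n-m}$, and fix a unit vector $z_0$. Choose smooth fields $\bar g_i(z)$ supported in $U=\{|z-z_0|\le1/2\}$ such that $z_0,\bar g_1(z_0),\dots,\bar g_r(z_0)$ span $\R^{n-m}$ and $\sum_i|\bar g_i(z_0)|^2=1$. With $\beta$ as in the proof of Lemma~\ref{lem:corr}, put
\[
\bar V=|z|^2-4|z-z_0|^2\beta\Bigl(\frac{z-z_0}\delta\Bigr),\qquad
\lambda(z)=-\frac{|z|^2+\frac12\sum_i\bar g_i^\top\nabla^2\bar V\,\bar g_i}{z^\top\nabla\bar V}.
\]
For small $\delta$ the denominator is positive when $z\neq0$. We have $\lambda=-1/2$ outside $U$ and $\lambda(z_0)=1$. For a smooth $\omega(y)>0$ consider
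\begin{equation}\label{eq:bad}
dy=(y+u)\,dt,\qquad dz=\omega^2\lambda z\,dt+\omega\sum_i\bar g_i\,dw_i .
\end{equation}
Then $\cA_u\bar V=-\omega^2|z|^2$, so $u=-2y$ is stabilizing, with Lyapunov function $|y|^2+\bar V$. On $\ker B^\top$ the form $S$ equals $\omega^2(2\lambda zz^\top+\sum_i\bar g_i\bar g_i^\top)$. It is positive definite for $z$ in a small closed ball $U_0\subset U$ about $z_0$.

The system has a solvable factorization. To see this, start from any factorization. Condition (c1) holds near $0$ and gives a local solution $X_0$. If $x\ne0$ and $z\notin U$, then every $X>0$ lies in $\cC_x$: either $B^\top Xx\ne0$, or $H-\ell=-\omega^2x^\top Xx<0$. If $z\in U$, then $x$ and $e_1$ are independent, so $\{X>0:e_1^\top Xx>0\}$ is a nonempty open convex subset of $\cC_x$. A partition of unity gives a smooth $X(x)$ that equals $X_0$ near $0$ and lies in $\cC_x$ for $x\ne0$. Now apply Lemma~\ref{lem:scale} and Proposition~\ref{prop:realize}.

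We represent \eqref{eq:bad} by this solvable factorization. Solvability, the Lyapunov inequality for $u=-2y$, and definiteness of $S$ on $\ker B^\top$ over $\R^m\times U_0$ all persist in a Whitney neighbourhood.
\end{example}

\begin{proposition}\label{prop:noO}
In Example~\ref{ex:bad} take $\omega=1$ and $W=I$. There are $\eps_0>0$, a state $x_0$ and a linear feedback $k_*$ with the following property. Every system in a neighbourhood has an admissible pair $(k_*,V)$ such that $J_{\widetilde k}(x_0)\ge(1+\eps_0)V(x_0)$ for all its SSDRE feedbacks $\widetilde k$. In particular, {\rm(O)} fails.
\end{proposition}
\begin{proof}
Put $\alpha=1+\sqrt2$, $V_*=\alpha|y|^2+\bar V$, $k_*=-\alpha y$ and $x_0=(0,z_0)$. For \eqref{eq:bad}, direct calculation gives $\cA_uV_*+\ell=|u-k_*|^2$. Since $\nabla^2V_*$ is bounded, for any $\eta\in(0,1)$ all sufficiently close systems satisfy
\begin{equation}\label{eq:pert}
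\bigl|\cA_uV_*+\ell-|u-k_*|^2\bigr|\le\eta\,\ell\qquad\text{for all }x,u.
\end{equation}
So $(k_*,V)$ is admissible for $V=V_*/(1-\eta)$.

The following constants are uniform over nearby systems, over their factorizations, and over $x$ near $x_0$. By definiteness on $\ker B^\top$, the inequality $p^\top Sp<0$ implies $|p|\le C|B^\top p|$. Hence \eqref{eq:obst} gives either $|\widetilde k|\ge|x|$ or $|\widetilde k|^2\ge|x|^2-2C|f||\widetilde k|$. As $k_*(x_0)=0$, it follows that $|\widetilde k-k_*|\ge c_0>0$ on a ball about $x_0$ that stays away from the origin.

Let $\chi\ge0$ be smooth and supported in this ball, with $\chi(x_0)=1$. Then $|\cA_{\widetilde k}\chi|\le C_1|\widetilde k-k_*|^2$ everywhere. By \eqref{eq:pert}, the function $V_-=V_*+\chi/C_1$ satisfies
\[
\cA_{\widetilde k}V_-+(1+\eta)\,\ell(x,\widetilde k)\ge0 .
\]
Suppose $J_{\widetilde k}(x_0)<\infty$. The drift and diffusion are $O(|x|+|u|)$, so $E\sup_{s\le t}|x(s)|^2<\infty$ for each $t$. Also $\liminf_{t\to\infty}E|x(t)|^2=0$, and $V_-=O(|x|^2)$. It\^o's formula now yields
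\[
(1+\eta)J_{\widetilde k}(x_0)\ge V_*(x_0)+1/C_1 .
\]
Since $C_1$ does not depend on $\eta$, the claim follows for small $\eta$.
\end{proof}

\subsection{Loss of stability}

\begin{proposition}\label{prop:noS}
In Example~\ref{ex:bad} take $m=1$, so that $2\le n\le r+2$, and $\omega=(1+y^2)^{-1/2}$. For every system in a neighbourhood, every weight with $L=0$ and every SSDRE feedback, there are initial states from which the probability of converging to $0$ is arbitrarily small. In particular, {\rm(S)} fails.
\end{proposition}
\begin{proof}
On $T_\pm=\{\pm y\ge1,\ z\in U_0\}$ let $\Phi=|z-z_0|^2+C/|y|$. For \eqref{eq:bad} and large $C$,
\[
\cA_0\Phi=O(\omega^2)-C/|y|<0,\qquad \pm\nabla\Phi^\top B=-C/y^2<0 .
\]
These strict inequalities persist in a Whitney neighbourhood. They give $\cA_u\Phi<0$ on $T_\pm$ whenever $\pm u\ge0$.

By \eqref{eq:obst}, an SSDRE feedback has no zero on the connected set $\R\times U_0$, so it has constant sign there. Suppose the sign is positive; the other case is symmetric. Then $\Phi(x(t))$ is a nonnegative local supermartingale until the solution leaves $T_+$ or explodes. Let $b=\inf_{\partial T_+}\Phi>0$. From the initial state $(y,z_0)$ with $y>1$, the probability of ever reaching $\partial T_+$ is at most $C/(by)$. This tends to $0$ as $y\to\infty$.
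\end{proof}

\section{Conclusions}

For underactuated systems with control-independent noise and positive definite weights, we have found the exact dimensions in which, generically, one everywhere solvable factorization can be changed into a globally stabilizing one whenever stabilization is possible, and those in which it can be made nearly as cheap as any admissible feedback. No assumption on the shape of a Lyapunov function is needed. Our results do not settle the sharp dimensions for control-dependent noise, or global stabilization without noise. Nor do they give a way to find a good factorization before a good feedback is known.

\section{Appendix}

We prove Lemma~\ref{lem:smooth}. Write $\cA=\cA_k$ and $\ell_k=\ell(x,k(x))$, and call a function $v$ \emph{strict} where $\cA v+\ell_k<0$. By \eqref{eq:adm}, $V>0$ outside the origin. All frozen matrices below are taken at $x=0$, and $W_F=[I,F^\top]W(0)[I,F^\top]^\top$.

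\medskip\noindent\emph{Step 1: a strict function near the origin.}
Let $F_1=Dk(0)$, let $P>0$ solve $\cL_{F_1}(P)+W_{F_1}=0$, and put $v=x^\top Px$. Then $\cA v=-\ell_k+O(|x|^3)$. For small $\gamma>0$,
\[
\cA v^{1+\gamma}=(1+\gamma)v^\gamma\Bigl(\cA v+\frac\gamma{2v}\sum_i(\nabla v^\top\sigma_i)^2\Bigr)\le0
\]
near $0$. Choose $\eps'>0$ with $1+\eps'<(1+\eps)(1-\eps')$, and put $v_\pm=(1\pm\eps')v\pm Cv^{1+\gamma}$. There is a $\rho>0$, independent of $C\ge0$, such that $v_+$ is strict and $\cA v_-+\ell_k\ge0$ for $0<|x|\le\rho$. Take $C$ so large that $v_-\le0$ and $v_+>(1+\eps)V$ on $|x|=\rho$.

Let $\tau$ be the exit time from $O_0=\{|x|<\rho\}$. For $x_0\in O_0$, It\^o's formula and \eqref{eq:adm} give
\[
v_-(x_0)\le V(x_0)+E[v(x(t));\,t<\tau].
\]
By \eqref{eq:adm} the last term is integrable in $t$, so $v_-\le V$ on $O_0$. Hence $v_0:=v_+<(1+\eps)V$ for $0<|x|\le\rho'$, with some $\rho'<\rho$. Put $K_0=\{\rho'/2\le|x|\le\rho'\}$.

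\medskip\noindent\emph{Step 2: strict functions elsewhere.}
Cover $\{|x|\ge\rho'\}$ by closed balls $K_j$, $j\ge1$, contained in open balls $O_j$ whose closures are locally finite and avoid $\{|x|\le\rho'/2\}$. Fix $j$ and $\delta>0$. Multiply $V$ and the closed-loop coefficients by a smooth, compactly supported cutoff equal to $1$ on a ball larger than $O_j$. Call the resulting function $V_c$ and the resulting diffusion semigroup $T_t$.

From $\overline{O_j}$, the probability of leaving the larger ball by time $t$ is $O(t^2)$. So \eqref{eq:adm} gives $T_tV_c\le V-t\ell_k+o(t)$ uniformly on $\overline{O_j}$. Fix a small $t$, and then a smooth compactly supported $q$ sufficiently close to $V_c$ in the uniform norm. The function $T_sq$ is smooth and satisfies Kolmogorov's backward equation \cite{Kunita}. Therefore $\hat v=t^{-1}\int_0^tT_sq\,ds$ is smooth, and on $\overline{O_j}$
\[
|\hat v-V|\le\delta,\qquad\cA\hat v=t^{-1}(T_tq-q)\le-\ell_k+\delta .
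\]
Fix a smooth $\beta_j$ equal to $-1$ on $K_j$ and to $1$ on $\partial O_j$, and put $v_j=(1+\eps)(\hat v+2\delta\beta_j)$. For small $\delta$, this function is strict and exceeds $V$ on $\overline{O_j}$.

For each $j\ge0$ we can now choose $\eta_j>0$ such that
\begin{equation}\label{eq:rich}
v_j+\eta_j<(1+\eps)V\ \text{ on }K_j,\qquad v_j-\eta_j>(1+\eps)V\ \text{ on }\partial O_j .
\end{equation}
We also require $v_j-\eta_j>V$ on $O_j$ for $j\ge1$, and $v_0>\eta_0$ for $\rho'/2\le|x|\le\rho$.

\medskip\noindent\emph{Step 3: gluing.}
We use Richberg's device \cite{Richberg}, in the form given in \cite[Chapter I]{Demailly}. Let the $\xi_j$ be independent random variables with a smooth even density supported in $[-1,1]$, and put
\[
\widehat V(x)=E\min_{j:\,x\in O_j}\bigl(v_j(x)+\eta_j\xi_j\bigr).
\]
Each point of $\partial O_j$ lies in some $K_i$. By \eqref{eq:rich}, the index $j$ does not attain the minimum near that point. So locally $\widehat V$ is a smooth, concave function of finitely many $v_j$, with nonnegative partial derivatives that sum to $1$. Thus $\cA\widehat V$ is at most a convex combination of the $\cA v_j$, and $\widehat V$ is smooth and strict outside $0$. Moreover $0<\widehat V\le(1+\eps)V$ outside $0$, $\widehat V\ge V$ outside $O_0$, and $\widehat V=v_+$ near $0$.

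\medskip\noindent\emph{Step 4: matching $k_0$.}
Let $X_*>0$ solve the SCARE at $0$, with gain $F_0=Dk_0(0)$. Since $\cL_{F_1}(X_*)+W_{F_1}\ge\cR_0(X_*)=0$ and $\cL_{F_1}$ is stable, we have $X_*\le P$. Put $P_0=(1+\eps')X_*$ and $P_1=(1+\eps')P$. Then
\begin{equation}\label{eq:path}
\cL_{F_s}(P_s)+W_{F_s}<0,\qquad 0<P_s\le P_1
\end{equation}
for $s=0,1$. In the standard variables $Y=P_s^{-1}$ and $Z=F_sY$ \cite{BEFB}, the first matrix in \eqref{eq:path} is congruent to
\[
AY+BZ+(AY+BZ)^\top+\sum_i(A_0^iY+B_0^iZ)^\top Y^{-1}(A_0^iY+B_0^iZ)
+\begin{bmatrix}Y\\Z\end{bmatrix}^\top W(0)\begin{bmatrix}Y\\Z\end{bmatrix},
\]
which is matrix convex in $(Y,Z)$. Linear interpolation of $(Y,Z)$ therefore gives a smooth path satisfying \eqref{eq:path} for all $s\in[0,1]$.

Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $\delta>0$ put $s=s(x)=\zeta(\log|x|/\log\delta)$ and
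\[
V_1=x^\top P_sx+s\,(\widehat V-x^\top P_1x),\qquad
k_1=F_sx+s\,(k-F_1x)+(1-s)(k_0-F_0x).
\]
The pair $(k_1,V_1)$ equals $(k,\widehat V)$ for $|x|\ge\delta$ and $(k_0,x^\top P_0x)$ for $|x|\le\delta^2$, so it is smooth. For $0<|x|\le\delta$ we have $\widehat V-x^\top P_1x=Cv^{1+\gamma}$, whence $0<V_1\le\widehat V$. Finally, $|x||\nabla s|+|x|^2\|\nabla^2s\|=O(1/|\log\delta|)$. It follows that, uniformly for $0<|x|\le\delta$ as $\delta\to0$,
\[
\cA_{k_1}V_1+\ell(x,k_1)=x^\top\bigl(\cL_{F_s}(P_s)+W_{F_s}\bigr)x+o(1)|x|^2 .
\]
By \eqref{eq:path} this is negative for small $\delta$. \qed

\end{document}
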